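# The dimension of the active index set in nonsmooth interval-valued multiobjective semi-infinite programming, for almost every bound of class $C^\kappa$, $1<\kappa<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study interval-valued vector programs in $\mathbb R^n$ whose constraints are indexed by a cube of dimension $\ell$. The interval bounds are of class $C^\kappa$, and the constraint functions are of class $C^\beta$ in the index, where $1<\kappa<\beta\le 2$. No regularity in the decision variable is required. We prove that for almost every bound, in the sense of prevalence, and simultaneously for all such programs, the indices active at some feasible point form a set of Hausdorff dimension at most $(\kappa-1)\ell$. If the $C^\beta$ norms are bounded, then $\varepsilon^{-\ell(\kappa-1)/\kappa-o(1)}$ constraints enforce feasibility up to $\varepsilon$. For continuous data, these constraints carry asymptotic Karush–Kuhn–Tucker conditions in terms of convexificators. For differentiable programs satisfying a nondegeneracy condition, both exponents are exact once $\ell$ is replaced by $\min\{\ell,n-1\}$.

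**Mathematics Subject Classification.** 90C34, 90C46, 49J52, 28A78.

**Keywords.** Multiobjective semi-infinite programming, interval-valued functions, active constraints, convexificators, prevalence, Hausdorff dimension.

## 1. Introduction

Interval-valued programs model uncertain data by their ranges of variation. Karush–Kuhn–Tucker (KKT) conditions for multiobjective programs of this kind were given by Wu [23], and Tung [21] treated infinitely many convex constraints. Jennane, Kalmoun and Lafhim [12] considered infinitely many interval constraints $G_t(x)\le_{LU}A_t$ that need not be locally Lipschitz in $x$. Their conditions use the convexificators of [13] and involve at most $n$ active constraints at each weak efficient solution. These constraints change from one solution to another, and a vector program usually has a continuum of solutions. To use such conditions, one needs to know how many of the constraints can occur in them at all.

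For smooth data this question belongs to the classical theory of discretization [10]. If the index set is a cube of dimension $\ell$ and the data are of class $C^\kappa$ in $t$, with $1\le\kappa\le2$, then a grid of $O(\varepsilon^{-\ell/\kappa})$ constraints enforces feasibility up to $\varepsilon$; compare [20]. Convex bodies need $O(\varepsilon^{-(n-1)/2})$ half-spaces [8]. In the absence of special structure, it is natural to ask what happens for almost every right-hand side. This approach goes back to [19], and was developed for semi-infinite programs in [3] and for semialgebraic programs in [7]. Those results concern constraint qualifications and multipliers for smooth or tame data.

Related questions have been studied for particular random functions. The contact set of Brownian motion with its Lipschitz minorant is discrete [1]. For the inviscid Burgers equation on the line, the regular Lagrangian points form the contact set of a potential with its convex envelope. She, Aurell and Frisch [17] conjectured that this set has dimension $H$ when the initial velocity is a fractional Brownian motion of index $H$. This was proved by Sinai [18] for $H=1/2$ and by Molchan [15] in general. The multidimensional model was studied heuristically and numerically in [22].

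Here we show that a law of this kind governs semi-infinite programs in general. Let $1<\kappa<\beta\le2$. There is a single prevalent set of bounds of class $C^\kappa$ for which the following statements hold for every constraint system of class $C^\beta$ in $t$.

- Whatever the dependence on $x$, the indices active somewhere form a set of dimension at most $(\kappa-1)\ell$ (Theorem 4.1).
- If the $C^\beta$ norms are bounded, the exchange method of [5] reaches accuracy $\varepsilon$ within $\varepsilon^{-\ell(\kappa-1)/\kappa-o(1)}$ steps (Theorem 4.3). For continuous data, lists of this size support asymptotic KKT conditions without a constraint qualification (Theorem 4.4).
- Under the nondegeneracy Assumption 5.1, with $d=\min\{\ell,n-1\}$, the dimension is exactly $(\kappa-1)d$, and the least number of constraints giving accuracy $\varepsilon$ is $\varepsilon^{-d(\kappa-1)/\kappa+o(1)}$ (Theorem 5.2).

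Thus the typical number of constraints decreases as the bounds become less smooth, whereas the grid estimate increases. Because the exceptional set does not depend on the program, the results apply to sets that themselves depend on the bounds, such as the efficient set. They also extend the theorem of Sinai and Molchan to every space dimension, uniformly over all times and all sets of positions (Example 6.3). We know of no earlier proof of that extension.

Two earlier ideas enter the proof. The estimate of near ties is in the spirit of the isolation lemma [4, 16]. The passage from a many-point estimate to a law valid for all sets at once follows Kaufman's dimension doubling theorem [14]. The use of Hölder continuity for lower bounds is known in the Burgers setting [9].

Section 2 collects notation and two known tools. Section 3 states the program and reduces the question to a property of the bounds alone. Section 4 contains the upper estimates and the optimality conditions, and Section 5 proves that the exponents are exact. Examples and conclusions follow.

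## 2. Preliminaries

Throughout, $T=[0,1]^\ell$, $1<\kappa<\beta\le2$ and
$$\alpha:=\kappa-1.$$
We write $B(t,r)$ for a closed Euclidean ball, $\dim$ for Hausdorff dimension, and $N(K,r)$ for the least number of balls of radius $r$ that cover $K$. The cube $T$ is the disjoint union of $3^\ell$ relatively open faces. The letters $c$ and $C$ denote positive constants that do not depend on the scale under consideration.

For $1<\sigma\le2$, let $C^\sigma(T)$ be the space of functions with $(\sigma-1)$-Hölder gradient. Its norm $\|f\|_\sigma$ is the sum of $\|f\|_\infty$, $\|\nabla f\|_\infty$ and the Hölder constant of $\nabla f$. Thus
$$|f(s)-f(t)-\langle\nabla f(t),s-t\rangle|\le\|f\|_\sigma|s-t|^\sigma. \tag{2.1}$$

**Definition 2.1** (see [12, 13]). A nonempty closed set $\partial^*f(x)\subset\mathbb R^n$ is an *upper semi-regular convexificator* (USRC) of $f$ at $x$ if, for all $w\in\mathbb R^n$,
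$$\limsup_{\tau\downarrow0}\frac{f(x+\tau w)-f(x)}{\tau}\le\sup_{\xi\in\partial^*f(x)}\langle\xi,w\rangle .$$

**Definition 2.2** ([11]). A subset of a Banach space is *shy* if it lies in a Borel set $\mathcal N$ all of whose translates are null for one tight Borel probability measure. A property is *prevalent*, or holds for *almost every* element, if it fails only on a shy set.

Shy sets have empty interior. The next lemma is a standard fact about Gaussian measures; see [6] for the terminology.

**Lemma 2.3.** *Let $W$ be a centered Gaussian random element of $C(T)$, and let $h_1,\dots,h_k$ be linearly independent elements of its Cameron–Martin space $\mathcal H$. Then $W=W'+\sum_i\xi_ih_i$, where the vector $\xi$ is independent of $W'$ and has a density bounded by $\prod_i\|h_i\|_{\mathcal H}$.*

*Proof.* Let $\hat h_i$ be the measurable linear functional with $\mathbb E[\hat h_iW]=h_i$. The covariance matrix of $\hat h=(\hat h_i)$ is the Gram matrix $\Gamma$ of the $h_i$. Put $\xi=\Gamma^{-1}\hat h$. Then $W'$ is uncorrelated with $\hat h$, hence independent of $\xi$. The covariance of $\xi$ is $\Gamma^{-1}$, so its density is at most $(\det\Gamma)^{1/2}$. Hadamard's inequality gives the claim. □

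**Lemma 2.4** ([24]). *Let $\Pi$ be a polynomial of degree at most $m$ on $\mathbb R^N$, and let $\delta>0$. The image under $\Pi$ of $\{z\in B(0,R):|\nabla\Pi(z)|\le\delta\}$ is covered by $C(N,m,R)$ intervals of length $\delta$.*

## 3. The problem and its reformulation

We consider the program
$$\min\{(F_1(x),\dots,F_p(x)):x\in\Omega\},\qquad \Omega=\{x\in\mathbb R^n:G_t(x)\le_{LU}A_t\ \ \forall t\in T\}, \tag{3.1}$$
where $F_k=[F_k^L,F_k^U]$, $G_t=[G_t^L,G_t^U]$ and $A_t=[A^L(t),A^U(t)]$. As in [12, Lemma 3.3], a constraint means that both endpoint inequalities hold. A point $\bar x\in\Omega$ is a *weak efficient solution* if no $x\in\Omega$ makes all $2p$ endpoints $F_k^L,F_k^U$ strictly smaller.

For $i\in\{L,U\}$, put
$$v^i(x,t)=G_t^i(x)-A^i(t),\qquad g_t(x)=\max_i v^i(x,t),\qquad \varphi(x)=\max_{t\in T}g_t(x).$$
Then $\Omega=\{\varphi\le0\}$.

Our standing assumption is that $A^i\in C^\kappa(T)$, and that $t\mapsto G^i_t(x)$ belongs to $C^\beta(T)$ for every $x$. We say that $G$ is *bounded on* $X$ if these $C^\beta$ norms are bounded for $x\in X$. We say that $G$ has *$\gamma$-Hölder slopes on* $X$, where $0<\gamma\le1$, if
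$$|\nabla_tG^i_t(x)-\nabla_tG^i_t(x')|\le C|x-x'|^\gamma\qquad(x,x'\in X,\ t\in T).$$

For $S\subset\Omega$, the *active index set* is
$$T(S)=\{t\in T:g_t(x)=0\text{ for some }x\in S\}.$$
For any $S\subset\mathbb R^n$, let $K(S)$ be the set of indices that maximize $v^L(x,\cdot)$ or $v^U(x,\cdot)$ over $T$ for some $x\in S$. Clearly $T(S)\subset K(S)$ when $S\subset\Omega$.

At a point of $K(S)$, one of the bounds is touched from below by a smoother function. On a small ball that function is nearly affine. This leads to a condition in which the program no longer appears.

**Definition 3.1.** A function $a\in C(T)$ is *$\kappa$-rough* if, for every $\sigma>\kappa$, there are $\theta>0$, $k\in\mathbb N$ and $R_0\in(0,1)$ with the following property. Whenever $0<R\le R_0$, $t\in T$, $|q|\le1/R$ and $u=a-\langle q,\cdot\rangle$, the set
$$\Big\{s\in T\cap B(t,R):\ u(s)\le\min_{T\cap B(t,2R)}u+R^\sigma\Big\} \tag{3.2}$$
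does not contain $k+1$ points at mutual distances greater than $R^{1+\theta}$. The bound $A$ is *rough* if $A^L$ and $A^U$ are $\kappa$-rough.

Fix a smooth function $\psi$ that equals $1$ on $[-\frac12,\frac12]^\ell$ and vanishes outside $[-1,1]^\ell$. For a closed dyadic cube $Q\subset T$ of side $2^{-j}$ and center $c_Q$, let $h_Q$ be the restriction of $\psi(2^j(\cdot-c_Q))$ to $T$. We call a centered Gaussian element $W$ of $C(T)$ a *$\kappa$-noise* if, for each $\eta>0$ and all large $j$,
$$h_Q\in\mathcal H\quad\text{and}\quad\|h_Q\|_{\mathcal H}\le2^{j(\kappa+\eta)}\qquad\text{for all }Q\text{ of side }2^{-j}. \tag{3.3}$$

**Proposition 3.2.** *There is a Borel set $\mathcal N\subset C(T)$, containing every function that is not $\kappa$-rough, such that $\mathbb P(a_0+W\in\mathcal N)=0$ for every $a_0\in C(T)$ and every $\kappa$-noise $W$.*

*Proof.* It is enough to consider rational $\sigma>\kappa$, since the set (3.2) shrinks as $\sigma$ grows. Fix such a $\sigma$. Choose $\theta>0$, and then $k$, so that
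$$\tau:=\sigma-(\kappa+\theta)(1+\theta)-\ell\theta>0,\qquad k\tau>\ell(2+\theta+\sigma).$$
For $m\ge1$ put $\rho=2^{-m}$, and let $j$ be the least integer with $2^{-j}\le(\rho/2)^{1+\theta}/(4\sqrt\ell)$.

A *configuration* consists of

- a vector $q'\in\rho^\sigma\mathbb Z^\ell$ with $|q'|\le2/\rho+\sqrt\ell$, and
- dyadic cubes $Q_0,\dots,Q_k\subset T$ of side $2^{-j}$, all within distance $2\rho$ of $Q_0$, such that $h_{Q_i}$ vanishes on $Q_{i'}$ whenever $i\ne i'$.

The number of configurations is at most
$$C\rho^{-\ell(1+\sigma)}\,\rho^{-\ell(1+\theta)}\,\rho^{-\ell\theta k}. \tag{3.4}$$
Given a configuration, put $M_i(a)=\min_{Q_i}(a-\langle q',\cdot\rangle)$. Let $\mathcal N_{\sigma,m}$ be the closed set of functions $a$ that satisfy, for some configuration,
$$|M_i(a)-M_0(a)|\le(1+2\ell)\rho^\sigma,\qquad i=1,\dots,k. \tag{3.5}$$

Suppose that for some $R\in(\rho/2,\rho]$, $t\in T$ and $|q|\le1/R$, the set (3.2) contains points $s_0,\dots,s_k$ at mutual distances greater than $R^{1+\theta}$. Choose cubes $Q_i\ni s_i$, and a lattice point $q'$ with $|q-q'|\le\sqrt\ell\rho^\sigma$. The centers of these cubes are more than $3\cdot2^{-j}$ apart in the maximum norm, so we obtain a configuration. Each $Q_i$ lies in $B(t,2R)$, so the minima of $u$ over the $Q_i$ differ by at most $\rho^\sigma$. Replacing $q$ by $q'$ changes each minimum by at most $\ell\rho^\sigma$. Hence $a\in\mathcal N_{\sigma,m}$. Consequently, every function outside
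$$\mathcal N=\bigcup_\sigma\limsup_{m\to\infty}\mathcal N_{\sigma,m}$$
is $\kappa$-rough.

Now fix a configuration with $m$ large, and apply Lemma 2.3 to $h_{Q_1},\dots,h_{Q_k}$. We get
$$M_0(a_0+W)=M_0(a_0+W'),\qquad M_i(a_0+W)=M_i(a_0+W')+\xi_i\quad(i\ge1).$$
Given $W'$, condition (3.5) confines $\xi$ to a cube of side $C\rho^\sigma$. By (3.3) with $\eta=\theta$, its probability is at most
$$\big(C\rho^\sigma2^{j(\kappa+\theta)}\big)^k\le C\rho^{k(\sigma-(\kappa+\theta)(1+\theta))}.$$
Multiplying by (3.4) gives
$$\mathbb P(a_0+W\in\mathcal N_{\sigma,m})\le C\rho^{k\tau-\ell(2+\theta+\sigma)}.$$
This is summable in $m$, and the Borel–Cantelli lemma finishes the proof. □

**Corollary 3.3.** *Almost every pair $(A^L,A^U)\in C^\kappa(T)^2$ is rough.*

*Proof.* Take independent standard normal variables $\zeta_Q$ and put
$$W=\sum_{j\ge1}j^{-2}2^{-j\kappa}\sum_{Q\text{ of side }2^{-j}}\zeta_Qh_Q.$$
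The supports in the inner sum have bounded overlap, so its $C^\kappa$ norm is at most $C2^{j\kappa}\max_Q|\zeta_Q|$. Almost surely this maximum is $O(\sqrt j)$. The series therefore converges in a separable closed subspace of $C^\kappa(T)$, and its law is tight. Since $\|h_Q\|_{\mathcal H}\le j^22^{j\kappa}$, it is a $\kappa$-noise. Apply Proposition 3.2 to two independent copies of $W$. □

The admissible pairs, those with $A^L\le A^U$, form a set with nonempty interior. Thus rough admissible bounds exist, and every result below about rough bounds holds for almost every admissible bound.

The rest of the argument is deterministic. It rests on the following covering lemma.

**Lemma 3.4.** *Let $a$ be $\kappa$-rough, $M\ge1$ and $\eta>0$. There is a constant $C$ with the following property. Let $0<r\le1$ and $K\subset T$. Suppose that each $t\in K$ maximizes $f_t-a$ over $T$ for some $f_t$ with $\|f_t\|_\beta\le M$, and that the slopes $q(t)=\nabla f_t(t)$ satisfy*
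$$|q(t)-q(t')|\le M\big(r^\alpha+|t-t'|^{\beta-1}\big)\qquad(t,t'\in K). \tag{3.6}$$
*Then $N(K,r)\le Cr^{-\eta}$.*

*Proof.* Maximality and (2.1) give
$$a(s)\ge a(t)+\langle q(t),s-t\rangle-M|s-t|^\beta\qquad(t\in K,\ s\in T). \tag{3.7}$$
Put $\nu=\eta/(2\ell)$. Choose $\sigma$ with $\kappa<\sigma<\min\{\beta,\kappa+\alpha\nu\}$, and take $\theta,k,R_0$ from Definition 3.1. Decrease $R_0$ so that, for $R\le R_0$,
$$M\le1/R\qquad\text{and}\qquad MR^{\kappa+\alpha\nu}+6MR^\beta\le R^\sigma.$$

Let $t\in K$, and let $R\le R_0$ satisfy $R^{1+\nu}\ge r$. Put $u=a-\langle q(t),\cdot\rangle$. By (3.7), $u\ge u(t)-4MR^\beta$ on $T\cap B(t,2R)$. For $t'\in K\cap B(t,R)$, apply (3.7) at $t'$ with $s=t$, and then use (3.6). This gives
$$u(t')\le u(t)+Mr^\alpha R+2MR^\beta .$$
Since $r^\alpha R\le R^{\kappa+\alpha\nu}$, the set $K\cap B(t,R)$ is contained in (3.2). It is therefore covered by $k$ balls of radius $R^{1+\theta}$ centered in $K$.

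Cover $K$ by boundedly many balls of radius $R_0$ centered in $K$. Repeat the preceding step with $R_{j+1}=R_j^{1+\theta}$ until $R_j^{1+\nu}<r$. This takes at most $C+C\log\log(3/r)$ steps, and so produces at most $C(\log(3/r))^C$ balls. Each of them is covered by $Cr^{-\nu\ell}=Cr^{-\eta/2}$ balls of radius $r$. □

**Lemma 3.5.** *Let $A$ be rough, let $G$ be bounded on $X$, and let $\eta>0$. Then, for $0<r\le1$:*

*(i) $N(K(X),r)\le Cr^{-\alpha\ell-\eta}$.*

*(ii) If $G$ has $\gamma$-Hölder slopes on $X$, then $N(K(Y),r)\le Cr^{-\eta}$ for every $Y\subset X$ contained in a ball of radius $r^{\alpha/\gamma}$, with $C$ independent of $Y$.*

*Proof.* Treat the two endpoints separately. For each index $t$, choose a point $x$ at which it is a maximizer, and let $f_t(s)=G^i_s(x)$. For (i), divide the bounded set of slopes $q(t)$ into $Cr^{-\alpha\ell}$ parts of diameter at most $r^\alpha$, and apply Lemma 3.4 to each part. For (ii), we have $\|\nabla f_t-\nabla f_{t'}\|_\infty\le Cr^\alpha$, which implies (3.6). □

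## 4. Active constraints and necessary conditions for weak efficient solutions

We begin with the dimension law.

**Theorem 4.1.** *Let $A$ be rough. For every $G$ satisfying the standing assumption and every $S\subset\mathbb R^n$, the following hold.*

*(i) $\dim K(S)\le(\kappa-1)\ell$. In particular, $\dim T(\Omega)\le(\kappa-1)\ell$.*

*(ii) If $S\subset\Omega$, then*
$$\dim\big(T(S)\cap\operatorname{int}T\big)=(\kappa-1)\dim\Sigma(S),$$
*where $\Sigma(S)=\{\nabla_tG^i_t(x):x\in S,\ t\in\operatorname{int}T,\ i\in\{L,U\},\ v^i(x,t)=0\}$.*

*(iii) If $G$ has $\gamma$-Hölder slopes on $S$, then $\dim K(S)\le\frac{\kappa-1}{\gamma}\dim S$.*

*Proof.* Hausdorff dimension is stable under countable unions. We may therefore assume that $G$ is bounded on $S$, and treat one endpoint at a time.

Let $K$ be a set of maximizing indices, and suppose that their chosen slopes $q(t)$ lie in a set $\Sigma$. Let $s>\dim\Sigma$. Cover $\Sigma$ by balls of arbitrarily small radii $\rho_j$ with $\sum_j\rho_j^s\le1$, and put $r_j=\rho_j^{1/\alpha}$. By Lemma 3.4, the indices whose slopes lie in the $j$th ball are covered by $Cr_j^{-\eta}$ balls of radius $r_j$. Moreover,
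$$\sum_jCr_j^{-\eta}\,r_j^{\alpha s+\eta}=C\sum_j\rho_j^s\le C.$$
Hence $\dim K\le\alpha s+\eta$, and so $\dim K\le\alpha\dim\Sigma$. Taking $\Sigma=\mathbb R^\ell$ proves (i). Taking $\Sigma=\Sigma(S)$ proves one inequality in (ii).

At an interior active index, $\nabla_tG^i_t(x)=\nabla A^i(t)$. Thus $\Sigma(S)$ lies in the union of the images of $T(S)\cap\operatorname{int}T$ under the two $\alpha$-Hölder maps $\nabla A^i$. This gives the other inequality in (ii).

For (iii), cover $S$ instead of $\Sigma$, put $r_j=\rho_j^{\gamma/\alpha}$, and use Lemma 3.5(ii) in the same computation. □

The proofs of (i) and (iii) use only that the bounds are continuous and rough. The hypothesis $\beta>\kappa$ cannot be weakened to $\beta=\kappa$: if $G_t^i(x)=A^i(t)-x_1$, then every index is active when $x_1=0$.

Since $S$ is arbitrary, we may take it to be the efficient set.

**Corollary 4.2.** *Let $A$ be rough, let $\Omega$ be convex, and let $G$ have $\gamma$-Hölder slopes on $\Omega$. Suppose that all $F_k^i$ are strongly convex and Lipschitz on $\Omega$. Then the set $E$ of weak efficient solutions satisfies*
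$$\dim T(E)\le(\kappa-1)(2p-1)/\gamma.$$

*Proof.* By convex separation, each point of $E$ minimizes over $\Omega$ a convex combination of the $2p$ endpoint functions. Let $x,x'$ correspond to weights $\lambda,\lambda'$. Adding the two strong convexity inequalities gives $c|x-x'|^2\le C|\lambda-\lambda'||x-x'|$. Hence $E$ is a Lipschitz image of a subset of the simplex, and $\dim E\le2p-1$. Apply Theorem 4.1(iii). □

We next count constraints on a fixed set $X\subset\mathbb R^n$. A set $T'\subset T$ is an *$\varepsilon$-discretization* if every $x\in X$ that satisfies the constraints indexed by $T'$ has $\varphi(x)\le\varepsilon$. Let $D(\varepsilon)$ be the least cardinality of such a set.

An *$\varepsilon$-run* of the exchange method is a finite sequence $(x_j,t_j)$ in $X\times T$ such that
$$g_{t_j}(x_j)=\varphi(x_j)>\varepsilon,\qquad g_{t_m}(x_j)\le0\quad\text{for }m<j.$$
In words, each step adds a most violated constraint. The points $x_j$ may come from any scalarizations of the objectives. Let $P(\varepsilon)$ be the supremum of the lengths of the $\varepsilon$-runs. The indices of a run that cannot be extended form an $\varepsilon$-discretization, so $D(\varepsilon)\le P(\varepsilon)$.

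**Theorem 4.3.** *Let $A$ be rough and let $G$ be bounded on $X$. For every $\eta>0$ there is $C$ such that*
$$D(\varepsilon)\le P(\varepsilon)\le C\varepsilon^{-\ell(\kappa-1)/\kappa-\eta}\qquad(0<\varepsilon\le1).$$

*Proof.* Consider a run. Let $m<j$ be such that $t_m$ and $t_j$ lie in the same relatively open face of $T$. Choose $i$ with $v^i(x_j,t_j)=\varphi(x_j)$. Since $t_j$ maximizes $v^i(x_j,\cdot)$, the derivative of this function at $t_j$ along the face is zero. Its $C^\kappa$ norm is bounded independently of $j$, so (2.1) gives
$$0\ge v^i(x_j,t_m)\ge\varphi(x_j)-C|t_j-t_m|^\kappa.$$
Hence, for a small $c>0$ and any $\delta>0$, a ball of radius $c\delta^{1/\kappa}$ contains $t_j$ for at most $3^\ell$ of the steps with $\varphi(x_j)>\delta$. It follows that, for every $Y\subset X$,
$$\#\{j:x_j\in Y,\ \varphi(x_j)>\delta\}\le3^\ell N\big(K(Y),c\delta^{1/\kappa}\big). \tag{4.1}$$
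Take $Y=X$ and $\delta=\varepsilon$, and use Lemma 3.5(i). □

These short lists suffice for first order conditions. The penalty argument below is standard for sequential optimality conditions [2]. What is new is the size of the lists from which the constraints are drawn.

**Theorem 4.4.** *Let $A$ be rough and let $G$ be bounded on a closed ball $X$. Suppose that all $F_k^i$ and $G_t^i$ are continuous on $X$ and have USRCs at each interior point. There are sets $T_m\subset T$, independent of the objectives, with*
$$|T_m|=O\big(m^{\ell(\kappa-1)/\kappa+\eta}\big)\quad\text{for every }\eta>0,$$
*and with the following property. For every weak efficient solution $\bar x\in\operatorname{int}X$ there are points $x_m\to\bar x$, sets $J_m\subset T_m\times\{L,U\}$ with $|J_m|\le n$, and numbers $\mu^m_{t,i}\ge0$ such that*
$$\varphi(x_m)\le2/m,\qquad 0\le v^i(x_m,t)\le2/m\quad\text{for }(t,i)\in J_m,$$
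*and*
$$\operatorname{dist}\Big(0,\ \operatorname{co}\bigcup_{k,i}\partial^*F^i_k(x_m)+\sum_{(t,i)\in J_m}\mu^m_{t,i}\operatorname{co}\partial^*G^i_t(x_m)\Big)\longrightarrow0.$$

*Proof.* Let $T_m$ be a smallest $(1/m)$-discretization. Its size is bounded by Theorem 4.3. The functions $v^i$ are continuous in $x$ and uniformly Lipschitz in $t$, so $\varphi$ is continuous on $X$. Put
$$f(x)=\max_{k,i}\big(F^i_k(x)-F^i_k(\bar x)\big),\qquad \pi_m(x)=\max\big(\{0\}\cup\{g_t(x):t\in T_m\}\big).$$
Weak efficiency means that $f\ge0$ on $\Omega$.

Minimize $f(x)+|x-\bar x|^2+b\,\pi_m(x)$ over $X$, where $b>0$. The minimum is nonpositive. As $b\to\infty$, all cluster points of the minimizers satisfy $\pi_m=0$, and hence $\varphi\le1/m$. We can therefore choose $b=b_m$ and a minimizer $x_m$ with $\varphi(x_m)\le2/m$. Any cluster point $x$ of $(x_m)$ is feasible and satisfies $f(x)+|x-\bar x|^2\le0$. Thus $x_m\to\bar x$, and $x_m\in\operatorname{int}X$ for large $m$.

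Let $\mathcal C$ be the union of the sets $\partial^*F^i_k(x_m)$. Let $\mathcal D$ be the union of $\{0\}$ and the sets $\partial^*G^i_t(x_m)$ for which $t\in T_m$ and $v^i(x_m,t)=\pi_m(x_m)$. By continuity, the other constraints do not affect $\pi_m$ near $x_m$. Minimality and Definition 2.1 give, for all $w\in\mathbb R^n$,
$$0\le\sup_{\xi\in\mathcal C}\langle\xi,w\rangle+2\langle x_m-\bar x,w\rangle+b_m\sup_{\zeta\in\mathcal D}\langle\zeta,w\rangle .$$
By separation, there are $\xi\in\operatorname{co}\mathcal C$ and $\zeta\in b_m\operatorname{co}\mathcal D$ with $|\xi+\zeta|\le2|x_m-\bar x|+1/m$. Carathéodory's theorem for cones writes $\zeta$ as a nonnegative combination of at most $n$ elements of $\mathcal D$. This yields $J_m$ and the multipliers. □

**Remark 4.5.** For non-Lipschitz objectives, the points $x_m$ cannot be replaced by $\bar x$. In $\mathbb R^2$ take
$$F_1^L=F_1^U=-x_1+2|x_2|^{1/2},\qquad G_t^L=G_t^U=x_1^2-x_2,\qquad A_t=[0,1].$$
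The feasible set is convex, the origin is a solution, and Abadie's constraint qualification holds there. The sets $\{-1\}\times\mathbb R$ and $\{(0,-1)\}$ are USRCs of the objective and of the constraint at the origin. Every KKT combination of them has first coordinate $-1$. After a translation, the same example works for any bounds. It also shows that [12, Theorem 4.5] needs a further hypothesis when the convexificators are unbounded.

For constraints that are smooth in $x$, and for $\kappa$ close to $1$, the covering lemma also yields the constraint qualification assumed in [12]. The required smoothness does not depend on $\ell$.

**Corollary 4.6.** *Let $n\ge2$, let $\kappa<n/(n-1)$, and let $A$ be rough. On each bounded subset of $\mathbb R^n$, suppose that $G$ is bounded, has $1$-Hölder slopes, and has continuous $x$-derivatives up to order $n+1$ that are bounded uniformly in $t$. Then, for almost every $b\in\mathbb R$, the program with bounds $[A^L+b,A^U+b]$ satisfies the Mangasarian–Fromovitz condition at every feasible point: the origin is not in the convex hull of the active gradients $\nabla G^i_t(x)$. Abadie's condition, formed with these gradients, then holds as well.*

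*Proof.* Call $x$ *critical* if $0\in\operatorname{co}\{\nabla G^i_t(x):v^i(x,t)=\varphi(x)\}$. We show that the values of $\varphi$ at the critical points of a fixed ball form a null set. The slope condition bounds the mixed differences of $G$ by $C|x-x'||t-t'|$, so $\nabla G^i_t(x)$ is Lipschitz in $t$.

Put $\rho=r^\alpha$, and cover the ball by $C\rho^{-n}$ balls $Y=B(y,\rho)$. By Lemma 3.5(ii), there is a set $T_Y$ of at most $Cr^{-\eta}$ indices such that every point of $K(Y)$ is within $2r$ of a point of $T_Y$ in the same relatively open face.

Let $x\in Y$ be critical. Choose $n+1$ constraints and convex weights $\lambda_0,\dots,\lambda_n$ that show this, and replace their indices by the nearby ones in $T_Y$. We obtain functions $f_j=v^{i_j}(\cdot,t_j)$, with $t_j\in T_Y$, such that
$$|f_j(x)-\varphi(x)|\le Cr^\kappa,\qquad\Big|\sum_j\lambda_j\nabla f_j(x)\Big|\le Cr.$$
Let $\Pi_j$ be the Taylor polynomial of degree $n$ of $f_j$ at $y$, and put
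$$\Pi(z,\lambda_1,\dots,\lambda_n)=\sum_{j=0}^n\lambda_j\Pi_j(y+\rho z),\qquad\lambda_0=1-\lambda_1-\dots-\lambda_n.$$
At the point corresponding to $(x,\lambda)$, both $|\nabla\Pi|$ and $|\Pi-\varphi(x)|$ are at most $C(r^\kappa+\rho^{n+1})$. By Lemma 2.4, the critical values have outer measure at most
$$C\rho^{-n}r^{-(n+1)\eta}(r^\kappa+\rho^{n+1})=Cr^{-(n+1)\eta}(r^{\kappa-n\alpha}+r^\alpha).$$
Since $\kappa>n\alpha$, this tends to zero with $r$ when $\eta$ is small.

Finally, under the Mangasarian–Fromovitz condition, the directions having negative product with all active gradients are feasible, and they are dense in the linearized cone. This gives Abadie's condition. □

## 5. Exact exponents for nondegenerate programs

We now show that the exponents of Section 4 cannot be improved.

**Assumption 5.1.** We have $n\ge2$, $X$ is a closed ball, $G$ is bounded on $X$, and:

1. $G^i_t(x)$ and $\nabla_tG^i_t(x)$ are differentiable in $x$, with derivatives jointly continuous in $(x,t)$.
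2. $\varphi$ takes both negative and positive values on $X$.
3. Whenever $x\in X$ and $v^i(x,t)=\varphi(x)=0$, we have $t\in\operatorname{int}T$ and $\nabla G^i_t(x)\ne0$, and the Jacobian of $x\mapsto(G^i_t(x),\nabla_tG^i_t(x))\in\mathbb R^{\ell+1}$ has full rank.

Put $d=\min\{\ell,n-1\}$ and $Z=\{x\in X:\varphi(x)=0\}$. Note that $T(Z)=T(\Omega\cap X)$.

**Theorem 5.2.** *Let Assumption 5.1 hold.*

*(a) Whether or not $A$ is rough, $\dim T(Z)\ge(\kappa-1)d$, and $D(\varepsilon)\ge c\,\varepsilon^{-d(\kappa-1)/\kappa}$ for small $\varepsilon$.*

*(b) If $A$ is rough, then*
$$\dim T(Z)=(\kappa-1)d,\qquad\lim_{\varepsilon\to0}\frac{\log D(\varepsilon)}{\log(1/\varepsilon)}=\lim_{\varepsilon\to0}\frac{\log P(\varepsilon)}{\log(1/\varepsilon)}=\frac{(\kappa-1)d}{\kappa}.$$

*(c) If $A$ is rough and $\ell\ge n-1$, then $\dim T(S)=(\kappa-1)\dim S$ for every $S\subset Z$.*

*Proof.* *Step 1: charts.* The triples $(x,t,i)$ in condition 3 form a compact set. At each of them, complete $G^i_t$ by $d$ components of $\nabla_tG^i_t$ and by $n-d-1$ linear functions, so as to get a map $\Psi_t:\mathbb R^n\to\mathbb R^n$ with invertible Jacobian.

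We can thus cover these triples by finitely many charts $U\times V\times\{i\}$, where $U$ and $V$ are open balls, with the following properties:

- the doubled ball $2V$ has its closure in $\operatorname{int}T$;
- the maps $\Psi_t$, $t\in2V$, are uniformly bi-Lipschitz on $U$;
- there is $w\ne0$ with $|\nabla G^i_t(x)-w|\le|w|/2$ on $U\times V$.

By compactness, there is $\delta_0>0$ such that every triple with $x\in X$ and $0\le v^i(x,t)\le\varphi(x)\le2\delta_0$ lies in a chart.

*Step 2: the boundary layer.* The function $\varphi$ is Lipschitz on $X$. By condition 2, $X$ contains a cylinder of parallel segments, along each of which $\varphi$ passes from a negative value to a value above a fixed positive number. Hence $\dim Z\ge n-1$. By Fubini's theorem, for small $\varepsilon$,
$$\operatorname{vol}\{x\in X:\varepsilon<\varphi(x)\le2\varepsilon\}\ge c\varepsilon. \tag{5.1}$$

For $0\le\delta\le\delta_0$, put $\Lambda_\delta=\{x\in X:0\le\varphi(x)\le2\delta\}$. Let $x,x'\in\Lambda_\delta$ have maximizing triples in the same chart, and let $(x,t,i)$ be that of $x$. Then
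$$\varphi(x')\ge v^i(x',t)\ge\varphi(x)+\langle w,x'-x\rangle-\tfrac12|w||x'-x|.$$
Exchanging $x$ and $x'$ gives $|\langle w,x'-x\rangle|\le2\delta+\frac12|w||x'-x|$. So $|x'-x|\le C(\delta+|\operatorname{pr}(x'-x)|)$, where $\operatorname{pr}$ is the orthogonal projection onto $w^\perp$. Consequently,
$$N(\Lambda_\delta,\rho)\le C\rho^{1-n}\qquad\text{for }\delta\le\rho\le1,\ \rho>0. \tag{5.2}$$
In particular, $\dim Z=n-1$.

*Step 3: the lower bound for the dimension.* Let $t_0\in T$ and let $r$ be small. Suppose that $x\in Z$ and $v^i(x,t)=0$ for some $t\in B(t_0,r)$. Since $t$ is an interior maximizer, $\nabla_tv^i(x,t)=0$. Therefore
$$|v^i(x,t_0)|+|\nabla_tv^i(x,t_0)|\le Cr^\alpha.$$
In a chart containing $(x,t,i)$, we have $t_0\in2V$, and the first $d+1$ coordinates of $\Psi_{t_0}(x)$ are fixed up to $Cr^\alpha$. All such points $x$ are thus covered by $Cr^{-\alpha(n-1-d)}$ balls of radius $r^\alpha$. Applying this to each ball in a cover of $T(S)$ gives
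$$\dim S\le\frac{\dim T(S)}{\alpha}+n-1-d\qquad(S\subset Z). \tag{5.3}$$
For $S=Z$ we obtain $\dim T(Z)\ge\alpha d$.

*Step 4: the lower bound for $D(\varepsilon)$.* Let $T'$ be an $\varepsilon$-discretization, with $\varepsilon$ small. Every point $x$ of the set in (5.1) has $v^i(x,t)>0$ for some $t\in T'$ and some $i$. The triple $(x,t,i)$ lies in a chart, so $t$ is at a fixed positive distance from the boundary of $T$. Moreover, $v^i(x,\cdot)\le v^i(x,t)+2\varepsilon$ on $T$. Move from $t$ by $\varepsilon^{1/\kappa}$ in the direction of the gradient and use (2.1). This gives
$$0<v^i(x,t)\le2\varepsilon,\qquad|\nabla_tv^i(x,t)|\le C\varepsilon^{\alpha/\kappa}.$$
For fixed $t$ and a fixed chart, $\Psi_t$ sends these points into a box of volume at most $C\varepsilon^{1+d\alpha/\kappa}$. Comparison with (5.1) gives $|T'|\ge c\,\varepsilon^{-d\alpha/\kappa}$. This proves (a).

*Step 5: the upper bounds.* Let $A$ be rough. By condition 1, $G$ has $1$-Hölder slopes on $X$. Theorem 4.1 gives $\dim T(S)\le\alpha\min\{\ell,\dim S\}$ for $S\subset Z$. Together with (5.3), this proves (c) and the first equality in (b).

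If $d=\ell$, the limits in (b) follow from (a) and Theorem 4.3. Suppose that $d=n-1$. For small $\delta$, put $r=c\delta^{1/\kappa}$ as in (4.1), so that $\delta\le r^\alpha$. By (5.2) and Lemma 3.5(ii),
$$N(K(\Lambda_\delta),r)\le Cr^{-\alpha(n-1)-\eta}.$$
By (4.1), a run has at most $C\delta^{-(\alpha d+\eta)/\kappa}$ steps with $\delta<\varphi(x_j)\le2\delta$. It also has only boundedly many steps at which $\varphi$ exceeds a fixed positive number. Summing over $\delta=\varepsilon,2\varepsilon,4\varepsilon,\dots$ gives $P(\varepsilon)\le C\varepsilon^{-(\alpha d+\eta)/\kappa}$. Since $\eta$ is arbitrary, (b) follows. □

Under Assumption 5.1, almost every bound therefore attains the smallest exponents possible in its smoothness class. The exchange method achieves the optimal exponent without knowing $\kappa$.

## 6. Examples

**Example 6.1.** We use an $\ell$-dimensional form of the constraints in [12, Section 6]. For $x=(y,z)\in\mathbb R^\ell\times\mathbb R$, let
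$$G_t(x)=\big[\langle t,y\rangle-z,\ \langle t,y\rangle-z+1\big].$$
Consider the open set of bounds satisfying $|A^L(t)-|t|^2/2|<1/100$ and $A^U(t)>A^L(t)+1$ on $T$. Let $y_0$ be the center of $T$, and let $X$ be the ball of radius $1/4$ around $(y_0,|y_0|^2/2)$.

Only the lower endpoints can be active. On $X$, the function $\varphi$ is within $1/100$ of $|y|^2/2-z$, so it takes both signs. Every maximizer of $v^L(x,\cdot)$ satisfies $|t-y|\le1/5$, so it is interior. The map $x\mapsto(\langle t,y\rangle-z,y)$ is invertible. Thus Assumption 5.1 holds with $d=\ell$.

For $\ell=1$ and $\kappa=3/2$, almost every such bound has an active index set of dimension $1/2$, and needs $\varepsilon^{-1/3+o(1)}$ constraints. The grid estimate for this class is $\varepsilon^{-2/3}$. For the smooth bound $A^L(t)=t^2/2$, a whole interval of indices is active, and $D(\varepsilon)$ has order $\varepsilon^{-1/2}$.

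**Example 6.2.** Without Lipschitz continuity in $x$, the number of variables no longer limits the dimension. In Example 6.1, replace $(y,z)$ by $(y(x_1),x_2)$, where $y(\cdot)$ is a continuous curve whose image is $B(y_0,1/4)$. Now $n=2$, while $\Sigma(\Omega)$ is that ball. By Theorem 4.1, $\dim T(\Omega)=(\kappa-1)\ell$ for every rough bound in the open set above, however large $\ell$ is.

**Example 6.3.** Let $0<H<1$ and $\kappa=1+H$. Consider the Gaussian field
$$W(t)=\int_{\mathbb R^\ell}\big(e^{\mathrm i\langle\omega,t\rangle}-1-\mathrm i\langle\omega,t\rangle\big)|\omega|^{-\kappa-\ell/2}\,d\mathcal Z(\omega),\qquad t\in\mathbb R^\ell,$$
where $\mathcal Z$ is Hermitian white noise. For $\ell=1$, its derivative is a multiple of fractional Brownian motion of index $H$. In every dimension, $\nabla W$ is self-similar of index $H$ with stationary increments. By the usual Gaussian estimates, almost surely $\nabla W$ is locally Hölder of every order below $H$, and $W(t)=o(|t|^2)$ at infinity.

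For $\tau>0$ and $S\subset\mathbb R^\ell$, put
$$\mathcal R_\tau(S)=\bigcup_{y\in S}\ \operatorname*{argmin}_{t\in\mathbb R^\ell}\Big(W(t)+\frac{|t-y|^2}{2\tau}\Big).$$
These are the regular Lagrangian points, for the inviscid Burgers equation with initial velocity $\nabla W$, that arrive in $S$ at time $\tau$. We claim that almost surely
$$\dim\mathcal R_\tau(S)=H\dim S\qquad\text{for all }\tau>0\text{ and all }S\subset\mathbb R^\ell.$$
In particular, the set of all regular points has dimension $H\ell$.

Cover $\mathbb R^\ell\setminus\{0\}$ by countably many translates of $T$ that avoid the origin. If $h$ is smooth, has compact support and vanishes near the origin, then its restriction to such a cube satisfies
$$\|h\|_{\mathcal H}^2\le C\int|\omega|^{2\kappa+\ell}|\hat h(\omega)|^2\,d\omega,$$
where $\hat h$ is the Fourier transform. Scaling gives $\|h_Q\|_{\mathcal H}\le C2^{j\kappa}$ for large $j$. By Proposition 3.2, $W$ is almost surely $\kappa$-rough on all these cubes.

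Apply Theorem 4.1(iii), which needs only continuity and roughness of the bound, with bound $W$ and constraint function $-|t-y|^2/(2\tau)$. We obtain $\dim\mathcal R_\tau(S)\le H\dim S$. Conversely, every $y$ has a minimizer $t$, and $y=t+\tau\nabla W(t)$. The Hölder continuity of $\nabla W$ gives the reverse inequality.

## 7. Conclusions

For almost every interval bound of class $C^\kappa$, $1<\kappa<2$, every constraint system that is smoother in the index has all its active indices in a set of dimension at most $(\kappa-1)\ell$. This requires no convexity, Lipschitz property or continuity in the decision variable. With bounded $C^\beta$ norms and continuous data, it yields short lists of constraints, independent of the objectives, that support asymptotic KKT conditions. For nondegenerate programs we have found the exact dimension and the exact discretization exponent.

The estimates determine exponents only, and leave logarithmic factors open. The constraint qualification in Corollary 4.6 has been proved only for $\kappa<n/(n-1)$, and we do not know whether that restriction is necessary.
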